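# Incremental Stability Does Not Guarantee Predictability in Load Aggregation, Even for Smooth Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A load aggregator is predictable if long-term averages of prices and of individual demands do not depend on the initial state. Incremental input-to-state stability (iISS) of the controller has been put forward as a sufficient condition. We show that it is not sufficient, even for infinitely differentiable controllers. We construct a globally iISS controller of order three, which is $C^\infty$ jointly in its state and input and has a linear output. In feedback with three on/off agents, two of them fair coins and one with a logistic response, it has at least two invariant measures. The long-term price and the long-term demand of the responsive agent depend on the initial state. We also prove that predictability does hold when the filter and controller together are $C^1$ and incrementally stable with linear overshoot, the signal is locally Lipschitz, and the agents choose among finitely many actions with Dini-continuous probabilities bounded away from zero.

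## I. Introduction

An aggregator of distributed energy resources broadcasts a price, the participants respond at random, and their total demand determines later prices. A participant can value a contract only if its long-term outcome does not depend on the state in which the loop was started. This property is called predictability [1], [2], and it is established by showing that the loop has a unique invariant measure.

Stable linear controllers have this property, whereas integral action can destroy it [2]. Power flow is non-linear, so one needs a non-linear counterpart of linear stability. The natural candidate is iISS, under which the controller forgets its initial state uniformly over all inputs. Mareček et al. [1, Theorem 2] state that every iISS controller and filter yield a unique invariant measure, under mild assumptions on the agents. Their proof passes from incremental stability to contraction on average.

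We examine this passage and prove two results.

- **(a)** The implication is false, even for a $C^\infty$ controller of order three and real-analytic response probabilities (Theorem 2). The controller forgets its initial state in open loop, yet the closed loop remembers one bit forever. Such controllers exist with an arbitrarily small output.
- **(b)** The implication holds for $C^1$ systems whose overshoot is at most linear, with finitely many actions and Dini-continuous probabilities bounded away from zero (Theorem 1). No rate of convergence is assumed.

The first is our main result. It shows that the overshoot condition in the second cannot be replaced by higher differentiability.

## II. Related Work

The ensemble model is due to Fioravanti et al. [2]. Non-linear filters and controllers are considered in [1], using the stability notion of Angeli [4], and in [3], under quantitative contraction hypotheses. The underlying tools are the theorems of Barnsley et al. [5] and Elton [6] on maps that contract on average.

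If long compositions of the maps have uniformly small images and the probabilities are constant, the invariant measure is unique; see [7]. With state-dependent probabilities, the actions form a chain with infinite memory. Bramson and Kalikow [8] showed that such chains can have several stationary laws, and [10], [11] determine the critical summability exponent of the memory. The closest result to ours is that of Stenflo [9], who realised the example of [8] with two affine contractions of an interval. His probabilities are continuous, but they cannot be Dini-continuous. To our knowledge, no example with smooth maps, uniformly shrinking images and smooth positive probabilities has been published.

We take from [8] the idea of a cascade of majority votes. The representation of prefix rewriting by maps of the plane follows Moore [12]. Flat critical points were used to reach $C^\infty$ regularity by Hall [13], and repairing the failures of one level at the next is in the spirit of Gács [14]. The counting argument in Theorem 1 is an elementary relative of Ledrappier's invariance principle [15].

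## III. Notation, Preliminaries and the Model

We use the standard comparison classes $\mathcal K$ and $\mathcal{KL}$. A function is Dini-continuous if its modulus of continuity $\omega$ satisfies $\sum_i\omega(2^{-i})<\infty$.

**Definition 1** ([4], [1]). Let $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ be continuous. The system $x(k+1)=F(x(k),v(k))$ is *iISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that any two solutions satisfy
$$\|x(k)-x'(k)\|\le\beta(\|x(0)-x'(0)\|,k)+\gamma(\|v-v'\|_\infty).$$

At time $k$, each of $N$ agents receives the signal $\pi(k)$ and independently draws a demand $y_i(k)$ from a finite set. A filter turns the demands into a measurement $\hat y(k)$, from which the controller produces $\pi(k+1)$.

In [1, Theorem 2], agents may also have internal states. Their output maps are there continuous and finite-valued, hence constant, so these states do not affect the loop. We omit them.

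## IV. The Closed Loop as an Iterated Function System

Let $x\in\mathbb R^n$ be the joint state of the filter and controller. Let $u$ range over the finite set of joint actions of the agents. The loop is the Markov chain
$$x(k+1)=f_{u}(x(k))\ \text{ with probability }p_u(\pi(k)),\qquad \pi(k)=\mathcal H(x(k)).\tag{1}$$
We write $\mathcal P$ for its transition operator, and $f_w=f_{u_t}\circ\dots\circ f_{u_1}$ for a word $w=u_1\cdots u_t$.

### A. Our Objective

The loop is *predictable* if the time averages of $\pi(k)$ and of each $y_i(k)$ converge almost surely to constants independent of $x(0)$. Fairness in the sense of [1] compares these constants, so it presupposes predictability. We ask whether incremental stability guarantees predictability.

### B. A Motivating Positive Result

**Theorem 1.** *Assume that*

1. *each $f_u$ is $C^1$ and $\mathcal H$ is locally Lipschitz;*
2. *each $p_u$ is Dini-continuous and $p_u\ge\delta>0$;*
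3. *$\|f_w(x)-f_w(x')\|\le\beta(\|x-x'\|,|w|)$ for all $w,x,x'$, where $\beta\in\mathcal{KL}$;*
4. *the overshoot is linear: $\beta(s,0)\le Ls$.*

*Then (1) has a unique invariant probability measure, this measure is attractive, and the loop is predictable.*

*Proof.* Choose $m$ with $\beta(1,m)\le\frac12$. Subdividing a segment gives $\|f_w(x)\|\le\|f_w(0)\|+(\|x\|+1)/2$ for $|w|=m$, so trajectories are bounded. The limits $\lim_t f_{u_{-t}\cdots u_{-1}}(0)$ therefore exist. They form a compact set $K=\bigcup_uf_u(K)$, which attracts every trajectory. We first show that some $f_w$ has an arbitrarily small Lipschitz constant on $K$.

*Step 1: a splitting.* Let $\mathcal M$ be the closure of $\{Df_w(x):x\in K,\ w\text{ a word}\}$. It is compact by assumption 4. Let $\nu$ be the least rank in $\mathcal M$.

If $\nu<n$, choose $w$ and $x\in K$ such that the $(\nu+1)$-th singular value of $Df_w(x)$ is very small. Then choose $w'$ such that $f_{w'}(K)$ is a very small set containing $x$, and put $g=f_w\circ f_{w'}$. If $\nu=n$, let $g$ be any $f_u$.

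The sets $g^t(K)$ shrink to a fixed point $x_0$. By Weyl's inequality between eigenvalues and singular values, $A=Dg(x_0)$ has at most $\nu$ eigenvalues of modulus one. Its powers lie in $\mathcal M$, so it has exactly $\nu$ and is power bounded. Hence there is an invariant splitting $E^c\oplus E^s$, with projections $P_c,P_s$, and a norm $|v|=\max(|P_cv|,|P_sv|)$. In this norm $A$ is isometric on $E^c$ and has norm $\lambda<1$ on $E^s$. A subsequence of the powers of $A$ converges to $P_c$.

Call $|P_sv|/|P_cv|$ the *slope* of $v\ne0$, and call $v$ *central* if it is non-zero with slope at most 1. Fix $\epsilon<(1-\lambda)/2$. Let $U=g^{t_0}(K)$ lie in a ball on which $|Dg-A|\le\epsilon$. The map $g$ sends a central difference of points of $U$ with slope $s$ to a central difference with slope at most $(\lambda s+\epsilon)/(1-\epsilon)<1$. Under iteration these slopes tend to zero uniformly, because $g^t(U)\to x_0$. The same holds for tangent vectors.

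If no two points of $U$ have a central difference, then $g$ contracts $U$ by the factor $\lambda+\epsilon$, and a high power of $g$ is the required map. Suppose that some difference is central.

*Step 2: two separated branches.* The forward orbit of $x_0$ is dense in $K$. So there are compositions $h_1,h_2$ with $h_i(x_0)\in U$ and $h_1(x_0)-h_2(x_0)$ central. Put $B_{i,t}=D(g^th_i)(x_0)$. Since $B_{i,t}P_c\in\mathcal M$, minimality of $\nu$ bounds $B_{i,t}$ below on $E^c$, uniformly in $t$. Also $|P_sB_{i,t+1}|\le\lambda|P_sB_{i,t}|+o(1)$, so $P_sB_{i,t}\to0$.

Take $t$ large, then $t'$ large, and set $G_i=g^th_ig^{t'}:U\to U$. Each $G_i$ sends central differences and central tangent vectors to non-zero vectors of slope at most $\frac12$. Every difference $G_1(x)-G_2(x')$ with $x,x'\in U$ is also of this kind.

There is $c\in(0,1]$ such that $|DG(x)v|\ge c|v|$ for all compositions $G$ of $G_1,G_2$, all $x\in U$, and all $v$ of slope at most $\frac12$. Otherwise a limit gives $D\in\mathcal M$ and such a vector $v$ with $Dv=0$. The kernels of the maps $P_cDG(x)$ have dimension $n-\nu$ and contain no central vector. A limit of these kernels lies in $\ker P_cD$ and does not contain $v$, so $\operatorname{rank}P_cD<\nu$. For every $v'$ and small $\tau>0$, the vector $\tau Dv'=D(v+\tau v')$ is central or zero. Thus $P_c$ is injective on the range of $D$, and $\operatorname{rank}D<\nu$, which is impossible.

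*Step 3: counting.* Fix $b$ with $2^b>(2/c)^n$, and consider the $2^b$ compositions of length $b$. They shrink short differences of slope at most $\frac12$ by a factor no smaller than $c/2$. By compactness, they keep the remaining such differences away from zero. Images under two distinct compositions differ by a vector of slope at most $\frac12$, also bounded away from zero.

It follows that the $2^{bm}$ images of $x_0$ under $m$ such compositions are $\mathrm{const}\cdot(c/2)^m$-separated. For large $m$ they cannot fit in the bounded set $K\subset\mathbb R^n$. This contradiction proves the claim.

*Step 4: coupling.* The metric $d(x,x')=\sup_w\|f_w(x)-f_w(x')\|$ is bi-Lipschitz equivalent to the norm. No $f_u$ increases it, and by the claim some word $w_0$ halves it on $K$.

Couple two copies started in $K$ so that their actions agree for as long as possible. Each block of $|w_0|$ actions equals $w_0$ with conditional probability at least $\delta^{|w_0|}$. The probability that the actions ever disagree is therefore at most $C\sum_i\omega(2^{-i}d(x,x'))$, where $\omega$ is a modulus for the functions $p_u\circ\mathcal H$ on $K$. This bound tends to zero with $d(x,x')$.

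Any two copies become close after a common word of fixed length, which has probability bounded below. Repeating the attempt, the actions eventually agree almost surely. Thus, for bounded Lipschitz $h$, the functions $\mathcal P^kh$ are equicontinuous on $K$, and their oscillation on $K$ tends to zero. They converge uniformly on $K$ to $\int h\,d\mu$, where $\mu$ is any invariant measure on $K$.

Since $K$ attracts all trajectories and $\mathcal P$ is Feller, convergence holds at every point of $\mathbb R^n$. By the martingale law of large numbers, all limits of empirical measures are almost surely invariant, as in [16], and hence equal $\mu$. The same law gives convergence of the average demands. ∎

Assumption 4 holds if a quadratic function of $x-x'$, positive definite and fixed, does not increase along pairs of trajectories. It does not require exponential stability, as $x\mapsto\tanh(x+u)$ with $u\in\{0,1\}$ shows.

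## V. The Main Result

Consider three agents with demands $y_1\in\{0,1\}$, $y_2\in\{0,2\}$ and $y_3\in\{0,4\}$. The first two are on with probability $\frac12$. The third is on with probability
$$\frac14+\frac{1}{2(1+e^{-\pi})}.$$
The filter is the identity, $\hat y=y_1+y_2+y_3$. With constant state-transition maps, these agents satisfy hypotheses (i)–(iv) of [1, Theorem 2].

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is a map $F\in C^\infty(\mathbb R^3\times\mathbb R,\mathbb R^3)$, bounded together with each of its derivatives, such that the controller*
$$x(k+1)=F(x(k),\hat y(k)),\qquad\pi(k)=\varepsilon\,x_2(k)$$
*is iISS and its closed loop with this ensemble has at least two invariant probability measures. Moreover, there are initial states $x^+$ and $x^-$ from which the time averages converge almost surely, and:*

- *from $x^+$, the average signal is at least $0.3\varepsilon$, and the third agent is on for a fraction at least $\frac12+\frac\varepsilon{40}$ of the time;*
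- *from $x^-$, the average signal is at most $-0.3\varepsilon$, and this fraction is at most $\frac12-\frac\varepsilon{40}$.*

Two coordinates of the controller encode an infinite string, divided into levels. Each level displays a sign, which slightly biases the third agent. The level above recovers this sign by a majority vote. Every level forgets its contents, but it is refreshed from below through the ensemble.

An operation deep in the string has large derivatives. We compensate by writing a much longer padding in front of its result, and removing the padding slowly afterwards. On unfavourable inputs a level gives up and restarts, and deeper levels clear what it leaves behind. The third coordinate handles the real inputs that the ensemble never produces.

### A. A Rewriting System

Encode the joint action as a *letter* $u=(s,s',a)\in\{0,1\}^2\times\{\pm1\}$. Here $s,s'$ are the two fair coins, and $a=1$ when the third agent is on. The alphabet $\Sigma$ has 17 symbols:

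- the eight letters and a blank $\circ$;
- the punctuation symbols $\langle,\ \rangle,\ \mathtt t,\ \mathtt c,\ \#$;
- three *contracting* symbols: the star $\ast$ and the signs $\oplus,\ominus$.

Levels are indexed by $j\ge j_0$, where $j_0$ is sufficiently large in terms of $\varepsilon$. Put
$$M_j=2^{j^2},\qquad d_j=jM_j/M_{j-1}=j\,2^{2j-1},\qquad n_j=2^{16j},\qquad H_j=2^{4j}+1.$$
A *block* of level $j$ consists of $n_j$ *records*, each a letter or a blank, followed by one contracting symbol, its *display*. The *markers* of level $j$ are
$$\mathsf m_j(h)=\langle\,\mathtt t^{\,j}\,\mathtt c^{\,h}\,\rangle\,\ast^{\,hM_{j-1}},\qquad0\le h\le d_j .$$
A marker is *empty* if $h=0$ and *full* if $h=d_j$. A full marker contains $jM_j$ stars. The word $\langle\mathtt t^j$ is the *tag* of level $j$.

The operations below act on arbitrary infinite strings and read from left to right. After finding a tag, an operation may *scan*. This means reading consecutive markers of level $j$ until it has read one of the following:

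- the first $M_{j-1}$ stars of a non-empty marker;
- a symbol that cannot continue a sequence of such markers;
- one symbol beyond the fourth empty marker.

**Operation $\mathsf U_j^u$.** Read $\xi_1\cdots\xi_{n_j+1}$. Replace these symbols by the records $v=(u,\xi_1,\dots,\xi_{n_j-1})$ and a new display.

Position $i$ of $v$ is a *tick* if $v_i,\dots,v_{i+10j-1}$ are letters whose $s$-components are $1,0,\dots,0$. The new display is $\ast$ if $v_1,\dots,v_{10j-1}$ are letters with $s=0$, or if $v$ has fewer than $H_j$ ticks. Otherwise it is the sign of the sum of the $a$-components at the first $H_j$ ticks.

If position 1 is a tick, apply $\mathsf E_{j+1}^{u'}$ to the rest of the string, with $u'=(s'(v_1),s'(v_2),a(v_1))$. Otherwise apply $\mathsf W_{j+1}$ to it.

**Operation $\mathsf W_j$.** Read the leading blanks, up to $M_{j-1}$ of them. If there are that many, insert a star behind them and halt.

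Otherwise prepend a blank, and test whether the tag follows the blanks, halting at the first mismatch. If it follows, scan. If the scan stops after $M_{j-1}$ stars of a non-empty marker, delete these stars and one $\mathtt c$ of that marker. Then halt.

**Operation $\mathsf E_j^u$.** Read until a tag has been found or $M_j$ symbols have been read. If there is no tag, the call is *lost*. Otherwise scan. The call is *complete* if the tag is preceded only by blanks, at least $4d_j$ of them. There are three outcomes.

- *Update.* The call is complete, and the scan stops at a $\#$ directly behind an empty marker. Replace everything in front of this $\#$ by $\mathsf m_j(d_j)$, and apply $\mathsf U_j^u$ to everything behind it.
- *Restart.* The call is lost, or it is complete but not an update. Prepend $\mathsf m_j(d_j)\,\#\circ^{n_j}\ast$ and halt.
- *Retry.* The call is neither lost nor complete. If the scan passed four empty markers, insert a star behind the fourth. Replace everything in front of the tag by $\mathsf m_j(d_j)$ and halt.

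Set $\Phi^u=\mathsf U^u_{j_0}:\Sigma^{\mathbb N}\to\Sigma^{\mathbb N}$, so that level $j_0$ is updated at every step. A computation that never halts still defines an infinite output. In all three outcomes,
$$\text{the output of }\mathsf E_j^u\text{ begins with }\mathsf m_j(d_j).\tag{2}$$

A *well-formed level-$j$ string* consists of, in this order:

1. a word containing no tag of level $j$;
2. one or more markers of level $j$, possibly with extra stars behind the fifth and later ones;
3. the symbol $\#$ and a block of level $j$;
4. a well-formed level-$(j+1)$ string.

Part 1 or part 2 may be infinite, in which case the later parts are absent. A string is *well formed* if it is a block of level $j_0$ followed by a well-formed level-$(j_0+1)$ string.

Each $\Phi^u$ preserves well-formedness. A restart at level $j$ moves the old parts 1–3 to the front of the level-$(j+1)$ string. We call the moved word *debris*. It contains no tag of level $j+1$. If finite, it contains a $\#$ and ends in a contracting symbol.

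### B. The Rewriting System Forgets

For a finite word $\alpha$, let $\hat\Phi^u(\alpha)$ be the longest common prefix of the strings $\Phi^u(\alpha\xi)$, $\xi\in\Sigma^{\mathbb N}$. It is finite, because the computation halts on some extension of $\alpha$. It is monotone in $\alpha$ for the prefix order. The word *forced* by $u_1\cdots u_t$ is $\hat\Phi^{u_t}\cdots\hat\Phi^{u_1}(\emptyset)$. Prepending inputs can only extend it.

**Lemma 1.** *Given letters $(u_k)_{k<0}$, let $\xi^k$ be the limit as $t\to\infty$ of the words forced by $u_{k-t}\cdots u_{k-1}$. Then $\xi^k$ is a well-formed infinite string with infinitely many contracting symbols, and $\xi^{k+1}=\Phi^{u_k}(\xi^k)$. The number of contracting symbols forced by $t$ inputs tends to infinity, uniformly in the inputs.*

*Proof.* Call the symbols of $\xi^k$ *known* at time $k$. Any prefix of the output that is determined by known symbols is known at the next time.

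Each update makes one more record known, and the new display depends only on the new records. So the block of level $j_0$ is always known. Suppose that level $j-1$ is updated at arbitrarily early times, and that the string is always known and well formed through its block. Then the operations applied to the level-$j$ string, and the debris put in front of it, are known. We distinguish three cases.

*(a) Before some time, $\mathsf E_j$ is never called.* If debris arrives at arbitrarily early times, each arrival brings a known contracting symbol, and $\mathsf W_j$ deletes none of them. Otherwise the early calls of $\mathsf W_j$ make $M_{j-1}$ leading blanks known, and then insert known stars. Either way, infinitely many contracting symbols are known at early times.

In the remaining cases, $\mathsf E_j$ is called at arbitrarily early times. By (2), the level-$j$ string is always known through its first marker. Hence it is known whether a call is lost, complete, or a retry. Known markers remain known under $\mathsf W_j$ and under retries.

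*(b) All sufficiently early calls are retries.* Each adds a known marker, so infinitely many markers are known. During this period, a marker no longer changes once it leaves the first four places. If infinitely many leave while non-empty, they supply infinitely many stars.

Otherwise, all sufficiently old markers are emptied before they leave. Since $\mathsf W_j$ works on the newest non-empty marker, the first four are all empty at the moment the oldest non-empty one is emptied. So the first four are all empty at arbitrarily early times, and each time the next retry inserts a star. Again infinitely many stars are known.

*(c) Lost or complete calls occur at arbitrarily early times.* Each leaves $\mathsf m_j(d_j)\#$ in front. So the string is always known through this $\#$, and the outcome of every call is known. A restart makes the whole block known, and an update makes one more record known. Thus the block is always known.

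If updates occur at arbitrarily early times, the induction continues to level $j+1$. If not, the early restarts pile up infinitely many known words of debris.

If the induction never stops, infinitely many displays are known. In every case, $\xi^k$ has the stated properties for all sufficiently early $k$, and the maps $\Phi^{u_k}$ carry them forward. Uniformity follows from compactness of the space of input sequences. ∎

We also need to know in which order symbols are read. Give each symbol read during a computation a *class*:

| Class | The symbol is read |
|---|---|
| $(j,0)$ | by $\mathsf W_j$, before its scan |
| $(j,1)$ | by $\mathsf E_j$, before its scan |
| $(j,2+i)$, $0\le i\le4$ | in a scan at level $j$, after exactly $i$ empty markers have been passed |
| $(j,7)$ | by $\mathsf U_j$, as part of the block |

Classes are ordered lexicographically. They do not decrease during a computation, and the class of the next read is determined by the symbols already read.

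**Lemma 2.** *Suppose that a computation on a well-formed string halts after a read of class $\mathfrak c$. Let $\sigma$ be the first unread symbol that is not a star. In any sequence of further steps, the first read of $\sigma$, if there is one, has class greater than $\mathfrak c$.*

*Proof.* The symbol $\sigma$ lies in the level-$j$ string, where $\mathfrak c=(j,\cdot)$. It never moves to a shallower level. If a restart moves it to a deeper one, we are done. This covers $\mathfrak c=(j,1)$, which is a lost call. No computation halts in class $(j,7)$.

Let $\mathfrak c=(j,0)$. Later calls of $\mathsf W_j$ halt at the same symbol or sooner, since new debris stops them at its $\#$ at the latest. The next call of $\mathsf E_j$ either restarts or reads through the first tag. So $\sigma$ is first read in a class at least $(j,1)$.

Let $\mathfrak c=(j,2+i)$. Then $\sigma$ lies behind the first tag, so it is not read in class $(j,0)$ or $(j,1)$. It lies behind $i+1$ markers, or behind the $\#$, or beyond the reach of a scan. Markers in front of $\sigma$ are removed only by an update, which reads through the block. So $\sigma$ is first read in a class at least $(j,3+i)$. ∎

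### C. The Controller

Let $Q=[-2,2]^2$. Assign distinct numbers $c_\sigma\in\{-0.8,-0.7,\dots,0.8\}$ to the symbols, with $c_\ast=0$. Put
$$S_\sigma(z_1,z_2)=\big(z_1/50+c_\sigma,\ T_\sigma(z_2)\big).$$
Here $T_\ast(t)=t/3$, $T_\oplus(t)=(t+2)/3$, $T_\ominus(t)=(t-2)/3$, and $T_\sigma(t)=t$ for all other symbols.

For $\alpha=\sigma_1\cdots\sigma_t$, put $S_\alpha=S_{\sigma_1}\circ\dots\circ S_{\sigma_t}$ and $Q_\alpha=S_\alpha(Q)$. These rectangles are nested under extension of $\alpha$. If $\alpha$ has $c$ contracting symbols, then $S_\alpha$ has Lipschitz constant at most $3^{-c}$.

We fix three families of smooth cut-offs.

- The functions $\chi_\sigma:\mathbb R\to[0,1]$ equal 1 on $[c_\sigma-0.04,c_\sigma+0.04]$ and have disjoint supports in $(-2,2)$. Put $\chi_{\alpha\sigma}(z)=\chi_\sigma((S_\alpha^{-1}z)_1)$ and $\chi_\emptyset=1$.
- The function $\operatorname{sat}$ is the identity on $[-\frac43,\frac43]$ and satisfies $|\operatorname{sat}t|\le\min(|t|,2)$. It has bounded derivatives and acts coordinatewise.
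- For $n\ge1$, the function $\theta_n:\mathbb R\to[0,1]$ equals 1 for $\zeta\le\frac1{2n+1}$ and 0 for $\zeta\ge\frac1{2n}$. Its $C^q$ norm is $O_q(n^{2q})$. If $\theta_n(\zeta)>0$, then $\theta_{n'}(\zeta)=1$ for all $n'<n$.

A *node* for $u$ is a word $\alpha$ that is read in full when $\Phi^u$ acts on strings beginning with $\alpha$. Write $\hat\alpha=\hat\Phi^u(\alpha)$. If the computation halts at the end of $\alpha$, then $\Phi^u(\alpha\xi)=\hat\alpha\xi$. Otherwise all the words $\alpha\sigma$ are nodes. The class of a non-empty node is that of its last read.

Each class contains finitely many nodes. List in lexicographic order the pairs (class, length) of all non-empty nodes for all letters, together with the pairs (class, $\infty$). Number them $2,3,\dots$. The *rank* $\rho(\alpha)$ is the number of the pair of $\alpha$, and $\rho(\emptyset)=1$.

For non-halting $\alpha$, let $\rho^+(\alpha)$ be the common rank of the nodes $\alpha\sigma$. For halting $\alpha$, let it be the number of the pair (class of $\alpha$, $\infty$). In both cases $\rho^+(\alpha)>\rho(\alpha)$.

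Put $z_\alpha=S_{\hat\alpha}(0)$. Let $\alpha^-$ be $\alpha$ without its last symbol, with the convention $z_{\emptyset^-}=0$. Define
$$
\begin{aligned}
f^u(z,\zeta)={}&\sum_{\alpha\text{ node}}\theta_{\rho(\alpha)}(\zeta)\,\chi_\alpha(z)\,(z_\alpha-z_{\alpha^-})\\
&+\sum_{\alpha\text{ halting}}\theta_{\rho^+(\alpha)}(\zeta)\,\chi_\alpha(z)\,\big(S_{\hat\alpha}(\operatorname{sat}S_\alpha^{-1}z)-z_\alpha\big).
\end{aligned}\tag{3}
$$

**Lemma 3.** *The map $f^u$ is $C^\infty$, has bounded derivatives of every order, and takes values in $Q$. For a node $\alpha$, put $\theta=\theta_{\rho^+(\alpha)}(\zeta)$.*

1. *If $\theta=0$, then $f^u(\cdot,\zeta)$ is constant on $Q_\alpha$.*
2. *If $\theta>0$, then $f^u(Q_\alpha,\zeta)\subset Q_{\hat\alpha}$.*
3. *If $\theta>0$ and $\alpha$ is halting, then $f^u(z,\zeta)=S_{\hat\alpha}(\theta\operatorname{sat}S_\alpha^{-1}z)$ on $Q_\alpha$.*

*Proof.* Between entering $\mathsf E_j$ and either halting or entering $\mathsf E_{j+1}$, a computation reads at most $4M_j$ symbols. Consider the nodes whose last symbol is read in this period. They have length at most $5M_j$, and $\rho^+\le M_{j+2}$.

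For such a node, $\alpha^-$ already determines that $\mathsf E_j$ is entered. By (2), $\hat\Phi^u(\alpha^-)$ contains at least $jM_j$ stars. The corresponding terms of (3) therefore have total $C^q$ norm at most
$$C_q\,17^{5M_j}\,50^{10qM_j}\,M_{j+2}^{2q}\,3^{-jM_j}.$$
This is summable in $j$ for every $q$, and only finitely many other terms remain.

At a given point, the nodes with $\chi_\alpha\ne0$ form a chain, along which the coefficients in (3) do not increase. So $f^u$ lies in the closed convex hull of $0$, the points $z_\alpha$ of the chain, and $S_{\hat\alpha}(\operatorname{sat}S_\alpha^{-1}z)$ if the chain ends in a halting node.

On $Q_\alpha$, the cut-offs of $\alpha$ and of its prefixes equal 1. If $\theta=0$, all later terms vanish. If $\theta>0$, the terms through $\alpha$ in the first sum telescope to $z_\alpha$, and all later points lie in $Q_{\hat\alpha}$. This proves the three assertions. ∎

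By Lemma 1, there are numbers $t_n$ such that any $t_n$ inputs force a word longer than every node of rank $n$. Choose a smooth bounded function $\phi$, with bounded derivatives, such that $\phi(0)=0$, $0\le\phi'<1$ away from 0, and its iterates satisfy
$$\phi^{t_n}\Big(\frac1{2n-1}\Big)\ge\frac1{2n}\qquad(n\ge2).\tag{4}$$
For (4) it suffices to make $1-\phi'$ small enough on each interval $[0,\frac1{2n-1}]$.

Let $\eta:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to 0 at the integers and to 1 near the half-integers. Let $u(\hat y)$ be the letter encoded by the integer nearest to $\hat y$, modulo 8, with ties broken arbitrarily. The controller $F$ has state $x=(z_1,z_2,\zeta)$ and dynamics
$$\zeta^+=\eta(\hat y)+(1-\eta(\hat y))\,\phi(\zeta),\qquad z^+=f^{u(\hat y)}(z,\zeta^+).\tag{5}$$
Near the half-integers, $\zeta^+=1$ and $z^+=0$ for every letter. Hence $F$ is $C^\infty$, bounded together with each of its derivatives, and periodic in $\hat y$.

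**Lemma 4.** *The system (5) is iISS.*

*Proof.* We first show that two bounded solutions, defined for all $k\le0$ and driven by the same input, agree at time 0.

Their $\zeta$-components agree, because $\phi$ strictly decreases distances, uniformly on compact sets away from the diagonal. Since $[0,1]$ is invariant, the common component lies in $[0,1]$. In particular, $\zeta(k+1)\ge\phi(\zeta(k))$.

Suppose that $z(0)\ne z'(0)$, so that $z(k)\ne z'(k)$ for all $k\le0$. Let $u_k$ be the letters of the input. Fix $m$, and let $\gamma_k$ be the word forced by $u_{-m}\cdots u_{k-1}$. It is a prefix of the well-formed string $\xi^k$ of Lemma 1.

We claim that both $z(k)$ and $z'(k)$ lie in $\tilde S_k(Q)$, where $\tilde S_k$ is the composition $S_{\gamma_k}$ with some scalings $z\mapsto\theta z$, $0<\theta<1$, inserted. Each scaling stands directly in front of a non-star symbol. That symbol has not been read since the scaling was inserted, as described below.

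The claim holds at $k=-m$. For the induction step, let $\gamma'$ be the part of $\gamma_k$ in front of the first scaling, or all of $\gamma_k$ if there is none. Let $\alpha$ be the longest node for $u_k$ that is a prefix of $\gamma'$. Both points lie in $Q_\alpha$. They remain distinct, so Lemma 3 gives
$$\theta:=\theta_{\rho^+(\alpha)}(\zeta(k+1))>0.$$

*Suppose that $\alpha$ is halting.* Each side of the rectangle $S_\alpha^{-1}\tilde S_k(Q)$ is either symmetric about 0 or contained in $[-\frac43,\frac43]$. So $\operatorname{sat}$ maps this rectangle into itself. By Lemma 3, the step replaces $\alpha$ by $\hat\alpha$ and, if $\theta<1$, inserts a scaling behind it.

Scalings commute with $S_\ast$, so we move the new one to the first unread non-star symbol. If $\gamma_k$ has no such symbol, we drop the scaling, since $\theta Q\subset Q$. The claim persists.

*Suppose that $\alpha$ is not halting.* Then $\alpha=\gamma'$. If there is no scaling, the claim follows from assertion 2 of Lemma 3.

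Otherwise the computation is about to read the symbol behind a scaling. This scaling was inserted at some step $k_0<k$ by a halting node $\alpha_0$. By Lemma 2, $n:=\rho^+(\alpha)>\rho^+(\alpha_0)$. Since $\theta_{\rho^+(\alpha_0)}(\zeta(k_0+1))<1$ and $\theta_n(\zeta(k+1))>0$, we have
$$\zeta(k_0+1)>\frac1{2n-1},\qquad\zeta(k+1)<\frac1{2n}.$$
By (4), at least $t_n$ steps lie strictly between $k_0$ and $k$. Each of them halted in front of this scaling, so it transformed the word in front of the scaling by $\hat\Phi$. By monotonicity, $\alpha$ extends a word forced by $t_n$ inputs. It is therefore longer than every node of rank $n$. This is impossible, since the nodes $\alpha\sigma$ have rank $n$. The claim is proved.

The claim gives $\|z(0)-z'(0)\|_\infty\le4\cdot3^{-c}$, where $c$ counts the contracting symbols of $\gamma_0$. By Lemma 1, $c\to\infty$ as $m\to\infty$, which is a contradiction.

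The states lie in a compact set after one step, and the input may be taken modulo 8. By compactness, there are numbers $\Delta_k\downarrow0$ such that any $k\ge1$ inputs map $\mathbb R^3$ into a set of diameter at most $\Delta_k$. Put $\Delta_0=\infty$, and let $\Lambda\ge1$ be a Lipschitz constant of $F$.

Solutions with the same input and initial distance $s$ differ at time $k$ by at most $\min(\Lambda^ks,\Delta_k)$. Solutions with the same initial state and inputs at distance $s$ differ by at most $\inf_m(\Delta_m+m\Lambda^ms)$. The first bound is dominated by a $\mathcal{KL}$ function and the second by a $\mathcal K$ function. ∎

### D. The Closed Loop Remembers

In closed loop $\hat y$ is an integer, so the plane $\zeta=0$ is invariant. For a string $\xi$, put $z(\xi)=\lim_tS_{\xi_1\cdots\xi_t}(0)\in[-1,1]^2$, and let $Y(\xi)$ be its second coordinate. Lemma 3 and (2) give
$$f^u(z(\xi),0)=z(\Phi^u\xi).$$
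If the first contracting symbol of $\xi$ is $\oplus$, then $Y(\xi)\ge\frac13$. The conditional mean of $a$ is $g(Y)$, where $g(Y)=\frac12\tanh(\varepsilon Y/2)$. The function $g$ is odd and increasing, and
$$\varepsilon Y/5\le g(Y)\le\varepsilon Y/4\qquad(0\le Y\le1).\tag{6}$$

Fix $J>j_0$. The *pinned loop* is the closed loop on strings in which $\mathsf U_J$ always writes the display $\oplus$ and leaves the rest of the string untouched. Start it with blocks $\circ^{n_j}\ast$ at levels $j_0,\dots,J$, each after the first preceded by $\mathsf m_j(d_j)\#$, and with stars behind level $J$. All estimates below are uniform in $J$.

We call an update of level $j<J$ a *tick* if its position 1 is a tick. A *round* consists of the updates after one tick, up to and including the next. Each round thus ends with one call of $\mathsf E_{j+1}$.

Let $\Gamma_{j,t}$ be the length of the debris produced by level $j$ between its $(t-1)$-th and $t$-th updates. Put $L_j=j^2M_j$.

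**Lemma 5.** *Almost surely, each level $j\le J$ is updated infinitely often. The variables $\Gamma_{j,t}$ are i.i.d. The pairs $(s,s')$ received at its updates are i.i.d., uniform, and independent of these variables. Moreover,*
$$\mathbb P(\Gamma_{j,1}>0)\le2^{-24j},\qquad\mathbb E\,e^{2\Gamma_{j,1}/L_j}\le2.\tag{7}$$
*For $j<J$ the rounds are i.i.d., and a round ends with a complete call with probability at least $1-2^{-7j}$.*

*Proof.* We use the following fact twice. Let $X_t\ge0$ be adapted, with $\mathbb E(e^{X_t}\mid\mathcal F_{t-1})\le1+\psi$. Let $\tau$ be a finite stopping time with $\mathbb E(1+\psi)^\tau\le4$. Then
$$\mathbb E\,e^{(X_1+\dots+X_\tau)/2}\le2.\tag{8}$$
This follows from Cauchy–Schwarz and the supermartingale $e^{X_1+\dots+X_t}(1+\psi)^{-t}$.

Level $j_0$ produces no debris and receives fresh coins. Assume the assertions about debris and coins at a level $j<J$.

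*Rounds.* An update is a tick exactly when the last $10j$ values of $s$ were $0,\dots,0,1$, with no restart between them. This pattern cannot overlap itself, so the rounds are i.i.d.

Let $\ell$ be the number of updates in a round, and let $R$ be its total debris. Each group of $10j$ updates shows the pattern with probability at least $2^{-10j-1}$. Hence $\ell$ is dominated by $10j$ times a geometric variable with this parameter, and $\mathbb E\ell\le2^{11j}$. By (7) and Cauchy–Schwarz, $\mathbb E\,e^{\Gamma_{j,1}/L_j}\le1+2^{1-12j}$. Thus (8) gives
$$\mathbb E\,e^{R/(2L_j)}\le2.\tag{9}$$

At the end of the round, $\ell-1+R$ symbols precede the first tag of level $j+1$. The call is complete exactly when $R=0$ and $4d_{j+1}\le\ell-1\le M_j$. Therefore
$$\mathbb P(\text{not complete})\le4d_{j+1}2^{-10j}+\frac{2^{11j}}{M_j}+2^{11j}2^{-24j}\le2^{-7j}.$$
A lost call requires $\ell>M_j$ or $R>M_{j+1}/2$. By Markov's inequality and (9), it has probability at most $2^{-28j}$.

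*Restarts.* After an update or a restart, level $j+1$ has one marker, and each retry adds one. If there are at most four markers, a round with a complete call empties them all, and the call is an update.

Hence a restart between two consecutive updates requires a lost call among the first four calls, or four incomplete calls. This has probability at most $5\cdot2^{-28j}\le2^{-24(j+1)}$.

*Debris.* The second of two consecutive complete calls is always an update. So the number $\tau$ of rounds between updates of level $j+1$ is dominated by twice a geometric variable with parameter $\frac12$.

The debris produced in these rounds is at most the sum, over the rounds, of $X=\ell+R+3(j+1)M_{j+1}$. The last term accounts for markers and blocks. By (9), the tail of $\ell$ and Hölder's inequality, $\mathbb E\,e^{4X/L_{j+1}}\le1+o(1)$ as $j\to\infty$. Now (8) gives the second bound in (7) at level $j+1$.

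*Independence.* The outcomes of the calls and the lengths of the debris at level $j+1$ are functions of the sequences $\Gamma_{j,\cdot}$ and $s$ at level $j$. They regenerate at each update of level $j+1$. The coins passed to level $j+1$ are values of $s'$ at distinct indices, selected by those two sequences. They are therefore fair and independent of them. ∎

Let $e_j$ be the upper frequency, among the updates of level $j$, of those that write a display other than $\oplus$.

**Lemma 6.** *Almost surely $e_j\le10\,e_{j+1}+2^{-6j}$ for $j_0\le j<J$. In particular, $e_{j_0}\le0.01$.*

*Proof.* Call a tick of level $j$ *good* if both it and the previous tick cause updates of level $j+1$, and the earlier of these updates wrote $\oplus$. Call the other ticks *bad*. A call can fail to be an update only if it or the previous call is incomplete. By Lemma 5, bad ticks have upper frequency at most $e_{j+1}+4\cdot2^{-7j}$ among all ticks.

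Consider the string just before a step at which level $j$ ticks. All levels from $j_0$ to $j$ tick at this step. Their markers are therefore empty and are preceded only by blanks. Their displays are stars, by the rule in $\mathsf U$. With $\lambda_j=3^{-(j-j_0+1)}$, it follows that $Y\ge-\lambda_j$. At a good tick the next contracting symbol is $\oplus$, so $Y\ge\lambda_j/3$.

Take $H_j$ consecutive ticks, of which at most a tenth are bad. By (6), the conditional means of $a$ at these ticks sum to at least
$$\varepsilon\lambda_jH_j\Big(\frac{0.9}{15}-\frac{0.1}{4}\Big)\ge\frac{\varepsilon\lambda_jH_j}{30}.$$
Whether a step is a tick depends only on the past and on the two fair coins. So the values of $a-g(Y)$ at the ticks are martingale differences. By the Azuma–Hoeffding inequality, their sum over $H_j$ consecutive ticks is at most $-\varepsilon\lambda_jH_j/30$ with conditional probability at most
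$$b_j=\exp\big(-\varepsilon^2\,9^{-j}H_j/1800\big).$$
Splitting the windows by their starting index modulo $H_j$, the martingale law of large numbers shows that this event has upper frequency at most $b_j$.

Call a tick *wrong* if the sum of $a$ over the last $H_j$ ticks is negative. Windows with more than a tenth of bad ticks are at most ten times as frequent as bad ticks. So wrong ticks have upper frequency at most
$$10\,e_{j+1}+40\cdot2^{-7j}+b_j.\tag{10}$$

Just after a tick of level $j$, each of the levels $j_0+1,\dots,j$ starts with a single full marker. In each block through level $j$, the newest record has $s=1$. The length of the next round is then a function of future coins, independent of the entire past. By the martingale law of large numbers, (10) also bounds the upper frequency of the updates whose most recent tick is wrong.

There are two other ways in which an update can fail to write $\oplus$. First, its last $10j-1$ values of $s$ may be zero, which has frequency at most $2^{1-10j}$. Second, its block may hold fewer than $H_j$ ticks. This requires a restart during the last $n_j$ updates, or the absence of the pattern from one of $H_j$ disjoint stretches of these updates. Its frequency is at most
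$$n_j2^{-24j}+H_j\,(1-2^{-10j})^{\lfloor n_j/(10jH_j)\rfloor}\le2^{1-8j}.$$
For large $j_0$, all the error terms add up to at most $2^{-6j}$. Since $e_J=0$, we obtain $e_{j_0}\le\sum_{j\ge j_0}10^{j-j_0}2^{-6j}\le0.01$. ∎

*Proof of Theorem 2.* Smoothness and iISS follow from Lemmas 3 and 4.

By Lemma 6, the pinned loop has $Y\ge\frac13$ with lower frequency at least $0.99$. Take a typical trajectory, and let $\mu_J$ be a limit of the empirical measures of its points $z(\xi)$. Then $\mu_J$ is supported in $[-1,1]^2$, and $\mu_J(z_2\ge\frac13)\ge0.99$.

A pinned step differs from a true step only if $\mathsf E_J$ is entered. By (2), the two resulting points are then within $4\cdot3^{-JM_J}$ of each other in the maximum norm. The martingale law of large numbers gives
$$\Big|\int(\mathcal Ph-h)\,d\mu_J\Big|\le4\cdot3^{-JM_J}\operatorname{Lip}(h)$$
for a countable dense family of Lipschitz functions $h$. Since $\mathcal P$ is Feller, any limit of $\mu_J$ as $J\to\infty$ is invariant for the true loop on the plane $\zeta=0$. It gives mass at least $0.99$ to the closed set $\{z_2\ge\frac13\}$, and so does one of its ergodic components $\mu^+$.

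By (6),
$$\int\varepsilon z_2\,d\mu^+\ge0.32\,\varepsilon,\qquad\int g(z_2)\,d\mu^+\ge\varepsilon\Big(\frac{0.99}{15}-\frac{0.01}4\Big)\ge\frac\varepsilon{20}.$$
The third agent is on with conditional probability $(1+g(z_2))/2$. Birkhoff's theorem and the martingale law of large numbers give the stated averages for $\mu^+$-almost every initial state $x^+$.

The rewriting rules are symmetric under $a\mapsto-a$ and $\oplus\leftrightarrow\ominus$, and this symmetry changes the sign of $Y$. Pinning level $J$ to $\ominus$ therefore yields a second invariant measure $\mu^-$ and a state $x^-$. ∎

## VI. Conclusions and Further Work

Forgetting in open loop does not imply forgetting in closed loop, even for a smooth controller of order three. Thus [1, Theorem 2] needs an additional hypothesis, and neither $C^\infty$ regularity nor a small signal amplitude supplies it. For $C^1$ systems, Theorem 1 supplies one: it is enough to verify a linear bound on the overshoot alongside incremental stability.

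Our controller is not a practical design, and its time scales are far too long to simulate. Its construction relies on flat cut-off functions. We do not know whether iISS alone guarantees predictability for real-analytic or piecewise affine controllers. These two classes are the natural next targets, since they include controllers built from the alternating-current equations and from linear model-predictive control.

## References

[1] J. Mareček, M. Roubalík, R. Ghosh, R. Shorten, and F. Wirth, "Predictability and fairness in load aggregation and operations of virtual power plants," arXiv:2110.03001, version of October 2021.

[2] A. R. Fioravanti, J. Mareček, R. N. Shorten, M. Souza, and F. R. Wirth, "On the ergodic control of ensembles," *Automatica*, vol. 108, 108483, 2019.

[3] V. Kungurtsev, J. Mareček, R. Ghosh, and R. Shorten, "On the ergodic control of ensembles in the presence of non-linear filters," arXiv:2112.06767.

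[4] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[5] M. F. Barnsley, S. G. Demko, J. H. Elton, and J. S. Geronimo, "Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 24, 1988.

[6] J. H. Elton, "An ergodic theorem for iterated maps," *Ergodic Theory Dynam. Systems*, vol. 7, 1987.

[7] K. Leśniak, N. Snigireva, and F. Strobin, "Weakly contractive iterated function systems and beyond: A manual," arXiv:2004.11057.

[8] M. Bramson and S. Kalikow, "Nonuniqueness in $g$-functions," *Israel J. Math.*, vol. 84, 1993.

[9] Ö. Stenflo, "A note on a theorem of Karlin," *Statist. Probab. Lett.*, vol. 54, 2001.

[10] A. Johansson and A. Öberg, "Square summability of variations of $g$-functions and uniqueness of $g$-measures," *Math. Res. Lett.*, vol. 10, 2003.

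[11] N. Berger, C. Hoffman, and V. Sidoravicius, "Non-uniqueness for specifications in $\ell^{2+\epsilon}$," *Ergodic Theory Dynam. Systems*, vol. 38, 2018.

[12] C. Moore, "Generalized shifts: Unpredictability and undecidability in dynamical systems," *Nonlinearity*, vol. 4, 1991.

[13] G. R. Hall, "A $C^\infty$ Denjoy counterexample," *Ergodic Theory Dynam. Systems*, vol. 1, 1981.

[14] P. Gács, "Reliable cellular automata with self-organization," *J. Stat. Phys.*, vol. 103, 2001.

[15] F. Ledrappier, "Positivity of the exponent for stationary sequences of matrices," in *Lyapunov Exponents*, Lecture Notes in Math., vol. 1186, Springer, 1986.

[16] L. Breiman, "The strong law of large numbers for a class of Markov chains," *Ann. Math. Statist.*, vol. 31, 1960.
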